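# Instance-Optimal Cheap Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cheap bandits, in which a learner probes a smooth reward function on a graph and averages over many nodes cost less than single values. CheapUCB (Hanawal et al., 2015) has regret $\tilde O(d\sqrt T)$ and cost at most $3T/4$ under an eigengap or local smoothness hypothesis, where $d$ is the effective dimension. We propose CheapRefine, which needs neither hypothesis and meets any regret budget down to order $\sqrt{dT\log T}$. On graphs with comparable degrees and more than $d$ nodes, its total cost is $O(d\log T)$. On every graph and for every smooth reward, its cost is optimal up to a constant factor and an additive $O(d\log T)$. The comparison is with all policies that meet the budget on the reward class dilated by a constant $K$, including policies designed for the true reward. Every $K>\sqrt2$ is allowed, and we prove that no algorithm has this guarantee for $K<\sqrt2$.

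## 1. Introduction

In sensor networks and aerial surveys, a coarse measurement of a region often costs less than a sharp measurement of one location. Hanawal et al. (2015) modeled this as a bandit problem on a graph. An action averages the reward over a node and some of its neighbors, and an average over $w$ nodes costs about $1/w$. They asked for the smallest total cost compatible with a given regret. Their algorithm saves a quarter of the cost of probing single nodes, at regret $\tilde O(d\sqrt T)$. They left open how to minimize the cost at the optimal regret order $\sqrt{dT}$.

Our approach rests on two observations. First, a small effective dimension forces all but $d$ nodes to have degree at least about $T/d$. At such a node, the average over the whole neighborhood costs about $d/T$ at most. By smoothness alone, its bias is at most about $\sqrt{d/T}$, which is the error per round that optimal regret allows.

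Second, the cost of a probe is essentially its squared Euclidean norm. It is therefore proportional to the information that the probe gives about changes at single nodes, summed over all nodes. If a node could hide a peak of the reward, every policy must pay to inspect it, and these payments add up. We design an algorithm that pays for little besides these inspections and the probes that it would use if it knew the reward.

## 2. Related Work

Spectral bandits and the effective dimension are due to Valko et al. (2014). Their SpectralEliminator has regret $\sqrt{dT}$ up to logarithms of $T$ and of the number of nodes; see also Kocák et al. (2020). It probes single nodes, so its cost is $T$. The closest work is Hanawal et al. (2015), whose model we keep. Kocák et al. (2020) still report the saving of one quarter, and we know of no later improvement.

Several other models attach costs to actions, and we borrow from them. Bandits with knapsacks (Badanidiyuru et al., 2013) use a linear program as a benchmark. Multi-fidelity bandits (Kandasamy et al., 2016; Poiani et al., 2024) offer cheap biased observations of each arm. From Kandasamy et al. we take the rule of switching to exact observations once the statistical error is small relative to the bias. In their model each observation concerns one arm and the bias bounds are given, while here probes overlap and one quadratic constraint couples all biases. Bandits with cost subsidy (Sinha et al., 2021) seek the cheapest nearly optimal arm among unrelated arms. Like Sinha et al., we explore and then commit, and we prove a lower bound by raising one arm, as in Lai and Robbins (1985).

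Restricting exploration to a net is standard in metric bandits (Kleinberg et al., 2008). Thaker et al. (2022) used resistance distances for pure exploration on graphs, and our count of net points uses a form of the identity of Foster (1949). Comparing with a more constrained competitor is the resource augmentation of Sleator and Tarjan (1985).

Our contribution is to determine the sensing cost instance by instance. We prove a lower bound (Proposition 1), match it (Theorem 2), and find the threshold $\sqrt2$ for the dilation that such a match requires (Proposition 3). Corollary 1 gives explicit costs, including the reduction from $3T/4$ to $O(d\log T)$.

## 3. Problem Setup

Let $G$ be an undirected graph on $N\ge2$ nodes with weights $W_{ij}\in[0,1]$ and $W_{ii}=0$. Write $D_i=\sum_jW_{ij}$ and $k_i=1+D_i$. Let $L$ be the Laplacian and $\Lambda=L+\lambda I$ with $0<\lambda\le1$. The eigenvalues of $\Lambda$ are $\lambda_1\le\dots\le\lambda_N$, and $\|x\|_V^2=x^\top Vx$. The horizon is $T\ge16$.

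### 3.1 Reward function

The unknown reward lies in
$$\mathcal F=\{f\in\mathbb R^N:\ \|f\|_\Lambda\le c,\ \|f\|_\infty\le1\}.$$
This is the class of Hanawal et al., written in the node basis. Put $f^*=\max_if(i)$, $\Delta_i=f^*-f(i)$ and $b=\min\{1,c\}$. For $K\ge1$, let $K\mathcal F=\{Kf:f\in\mathcal F\}$.

### 3.2 Probes

The probe $s_i^w$ of width $w$ is the uniform probability vector on node $i$ and its $w-1$ heaviest neighbors. The actions are all such probes. The *node probe* at $i$ is $s_i^1=e_i$.

### 3.3 Cost of probes

We use the cost for which Hanawal et al. prove their theorem, given in their equation (2):
$$C(s_i^w)=\frac{w-1}{w^2}\Big(1-\frac1N\Big)+\frac1{w^2}.$$
A probe $s$ of width $w$ thus satisfies
$$(1-1/N)\,\|s\|_2^2\le C(s)\le\|s\|_2^2=1/w. \tag{1}$$

### 3.4 Learning setting and performance metrics

In round $t$ the learner plays a probe $s_t$ and observes $s_t^\top f$ plus conditionally $R$-sub-Gaussian noise. The regret and the cost are
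$$R_T=\sum_{t=1}^T(f^*-s_t^\top f),\qquad C_T=\sum_{t=1}^TC(s_t).$$

Fix a regret budget $B>0$ and put $\epsilon=B/T$. Our first benchmark is the cost of the cheapest distribution $p$ over probes that meets the budget when $f$ is known:
$$\mathrm{OPT}(f)=T\min\Big\{\sum_sp_sC(s):\ \sum_sp_s\,s^\top\Delta\le\epsilon\Big\}.$$

A policy is *$(B,\delta)$-safe* on a class if $\mathbb P_f(R_T\le B)\ge1-\delta$ for every $f$ in that class. Our second benchmark, defined for $\mathcal N(0,R^2)$ noise, is
$$C_K^\star(f)=\inf\{\mathbb E_f^\pi C_T:\ \pi\text{ is }(B,\delta)\text{-safe on }K\mathcal F\}.$$
The policy in this infimum may depend on $f$.

## 4. Narrow Probes: CheapUCB

We recall the known guarantee, which we use only for comparison.

**Definition 1** (Effective dimension; Valko et al., 2014). Let $\ell=\log(1+T/\lambda)$. The effective dimension is the largest $d\le N$ with $(d-1)\lambda_d\le T/\ell$.

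Put $\tau=T/(d\ell)$. If $d<N$, then $\lambda_{d+1}>\tau$. In informal statements we treat $\ell$ as $O(\log T)$, which holds when $1/\lambda$ is at most polynomial in $T$.

**Theorem 1** (Hanawal et al., 2015). *Let $i^*$ be the best node, $\kappa$ the maximum degree and $c'=56\kappa\sqrt{2\kappa}\,c$. CheapUCB has $C_T\le3T/4-1/2$. With probability at least $1-1/T$:*

*(i) $R_T=O(d\ell\sqrt T+c'd^2\ell\log T)$ if $\lambda_{d+1}/\lambda_d$ is at least of order $d^2$. This hypothesis is used through the bound $f^*-f^\top s_{i^*}^w\le c'd/\lambda_{d+1}$.*

*(ii) $R_T=O(d\ell\sqrt T+c'd\ell\sqrt T\log T)$ if $f^*-f^\top s_{i^*}^w\le c'w\sqrt T/\lambda_{d+1}$ for all $w$.*

CheapUCB uses widths up to about $\log_2T$ on a fixed schedule, and its last stage consists of node probes.

## 5. Group Actions: Instance-Optimal Cost

We first identify what every safe policy must pay. We then give an algorithm that pays little more.

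### 5.1 Lower bound

Let $h_i=\Delta_i+2\epsilon$. Call node $i$ *exposed* if $f+h_ie_i\in K\mathcal F$, that is, if it can be raised to $f^*+2\epsilon$ without leaving the class. Define
$$H_K(f)=\sum_{i\text{ exposed}}h_i^{-2}.$$

**Proposition 1.** *For every graph, $K\ge1$, $\delta<1/4$ and $f\in\mathcal F$,*
$$C_K^\star(f)\ge\max\Big\{(1-\delta)\,\mathrm{OPT}(f),\ \ \frac12\min\Big\{R^2\log\frac1{4\delta},\frac{B^2}{2T}\Big\}H_K(f)\Big\}.$$

The proof, in Section 7, changes one node at a time and adds the resulting bounds using (1).

The proposition also limits the feasible budgets. Take $N>16$ isolated nodes, $f=0$ and $B\le bT/2$. All nodes are exposed, so $H_1(f)=NT^2/(4B^2)$. Since $C_T\le T$ and $N\ge d$, a safe policy exists only if
$$B^2\ge\tfrac18R^2\,dT\log\tfrac1{4\delta}. \tag{2}$$

### 5.2 Local smoothness

The local smoothness that we need follows from $f\in\mathcal F$. Fix a node $i$. Let $a_2\ge\dots\ge a_q$ be its positive edge weights, and put $a_1=1$ and $a_{q+1}=0$. The *wide probe* at $i$ plays $s_i^w$ with probability $w(a_w-a_{w+1})/k_i$, for $1\le w\le q$. On an unweighted graph it is the average over $i$ and all its neighbors. Write $\bar f(i)$ for its expected reward, and put $r_i=c/\sqrt{k_i}$. Call $i$ *weak* if $D_i+\lambda\le\tau/2$.

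**Proposition 2.** *The following hold on every graph.*

*(i) The wide probe at $i$ has expected cost at most $1/k_i$. For $f\in\mathcal F$, we have $f(i)-\bar f(i)=(Lf)(i)/k_i$ and $|f(i)-\bar f(i)|\le r_i$.*

*(ii) At most $d$ nodes are weak.*

*(iii) One can compute from $\Lambda$ and $T$ a set $U$ of at most $2d$ nodes, and a map $i\mapsto u(i)\in U$ that fixes $U$, such that $|f(i)-f(u(i))|\le\zeta:=2c/\sqrt\tau$ for all $i$ and all $f\in\mathcal F$.*

We call the nodes of $U$ *landmarks*. The proof is in Section 8.

### 5.3 Algorithm: CheapRefine

The algorithm keeps a confidence interval $[z_u-\omega_u,z_u]$ for each landmark, and $z^*$ always denotes the current value of $\max_uz_u$. An interval is refined while it is long relative to its distance from $z^*$. Wide probes are used until their bias dominates the statistical error. The algorithm then commits to the cheapest mixture that appears to meet the budget. It halts after round $T$ in any case.

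> **Algorithm 1: CheapRefine**
>
> **Input:** $G,T,\lambda,R,c$, budget $B$, confidence $\delta$, parameter $\theta>0$.
>
> **Initialization:** $\sigma^2\leftarrow1+R^2$, $\beta\leftarrow\log(4T/\delta)$ and $n(\eta):=\lceil2\sigma^2\beta/\eta^2\rceil$. For each $u\in U$, set $\eta_u\leftarrow1$, $z_u\leftarrow1$, $\omega_u\leftarrow2$.
>
> 1. While some $u\in U$ has $\omega_u>\theta(z^*-z_u+\epsilon)$, select such a $u$ and play a batch:
>    - Set $\eta_u\leftarrow\eta_u/2$.
>    - If $r_u\le(2+\theta)\eta_u$, play $n(\eta_u)$ independent wide probes at $u$ and set $x\leftarrow\eta_u+r_u$.
>    - Otherwise, play $n(\eta_u)$ node probes at $u$ and set $x\leftarrow\eta_u$.
>    - Set $z_u\leftarrow(\text{mean observation in the batch})+x$ and $\omega_u\leftarrow2x$.
> 2. Set $\hat\Delta_i\leftarrow z^*-z_{u(i)}$ for every node $i$.
> 3. Find a distribution $p$ that minimizes $\sum_sp_sC(s)$ subject to $\sum_sp_s\,s^\top\hat\Delta\le(1+2\theta)\epsilon$ and is supported on at most two probes.
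> 4. Divide the remaining rounds according to $p$, rounding in favor of the cheaper probe.

The program in step 3 is feasible because a landmark attaining $z^*$ has $\hat\Delta_u=0$. It has two constraints besides nonnegativity, so a basic optimal solution uses at most two probes.

Define
$$A=\frac{4(3+\theta)^2}{\theta},\qquad B_0=A^{3/2}\sqrt{dT(\sigma^2\beta+c^2\ell)}.$$
In the next two statements, $O(\cdot)$ hides factors that depend only on $\theta$, $R$ and $c$.

**Theorem 2.** *Let $\theta>0$, $\delta\in(0,1)$, $B\ge B_0$ and $K=\sqrt2+16/\theta$. On every graph and for every $f\in\mathcal F$, CheapRefine satisfies the following.*

*(i) With probability at least $1-\delta$, $\ R_T\le(1+4\theta)^2B$.*

*(ii) The expected cost obeys*
$$\mathbb E_fC_T\le\mathrm{OPT}(f)+4A^2\sigma^2\beta\,\min\Big\{H_K(f)+\frac{2(1+\theta^2)d}{b^2},\ \frac{dT^2}{2B^2}\Big\}+\delta T.$$

*(iii) If $\delta\le1/T$, then*
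$$\mathbb E_fC_T=O\big(C_K^\star(f)+d\log(1/\delta)\big).$$

**Remark 1.** A small $\theta$ brings the regret bound arbitrarily close to $B$. A large $\theta$ brings $K$ arbitrarily close to $\sqrt2$. When $\delta\le1/T$ and $\ell=O(\log T)$, inequality (2) shows that $B_0$ cannot in general be lowered by more than a constant factor.

**Corollary 1.** *Take $\theta=1$ and $\delta=1/T$, so that $B_0=O(\sqrt{dT\ell})$ and $R_T\le25B$ with probability at least $1-1/T$. Let $f\in\mathcal F$.*

*(a) Suppose $d<N$ and $\max_iD_i\le\nu\min_iD_i$ with $\nu\ge1$. For $B=\sqrt\nu B_0$,*
$$\mathbb E_fC_T\le\frac{T}{\min_ik_i}+1\le2\nu d\ell+1.$$

*(b) Suppose some best node is not weak. For $B=B_0$,*
$$\mathbb E_fC_T=O\Big(d\ell+\ell\sum_{i\text{ weak}}h_i^{-2}\Big),$$
*and the sum has at most $d$ terms.*

*(c) Suppose some probe $s$ of width $w$ has $f^*-s^\top f\le\gamma$. For $B=\max\{\sqrt wB_0,\gamma T\}$,*
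$$\mathbb E_fC_T\le\frac{33\,T}{32\,w}+1.$$

**Remark 2.** Part (c) gives a direct comparison with Theorem 1. Its two cases give $\gamma T\le c'd^2\ell$ and $\gamma T\le c'wd\ell\sqrt T$. For every available width $w\le\lceil\log_2T\rceil$, our regret is therefore within the order of the bound for CheapUCB. Already $w=2$ gives cost $33T/64+1$, and the widths that CheapUCB itself uses give $O(T/\log T)$.

**Remark 3.** On an unweighted regular graph, every sequence of probes costs at least $(1-1/N)T/k_i$. In case (a), regret $O(\sqrt{dT\ell})$ is then obtained at essentially the lowest cost of acting at all. On general graphs, linear cost cannot always be avoided. If all nodes but one have gap at least $\Delta_{\min}$, a probe of width $w$ has gap at least $(1-1/w)\Delta_{\min}$. Hence $\mathrm{OPT}(f)\ge(1-1/N)(T-B/\Delta_{\min})$.

The threshold $\sqrt2$ in Theorem 2(iii) is sharp, even for algorithms that are allowed much more regret.

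**Proposition 3.** *Fix $1\le K<\sqrt2$, $\theta>0$ and $R=c=1$, with Gaussian noise. For every large $m$ there are an unweighted graph and parameters $\lambda$, $T$, $\delta=1/T$ and $B\ge B_0$ with the following property. For each policy that is $(mB,\delta)$-safe on $\mathcal F$, some $f\in\mathcal F$ satisfies*
$$\mathbb E_fC_T\ge m^2/200\qquad\text{and}\qquad C_K^\star(f)+d\log(1/\delta)=O(m\log m).$$

The idea is that a policy designed for $f$ knows where $f$ varies. By confirming this variation, it can exclude a peak elsewhere without inspecting it. The proof is in Section 10.

### 5.4 Computational complexity

The landmarks are found by one inversion of $\Lambda$ and a greedy pass over the nodes. Step 1 has $O(d\log T)$ batches, and selecting each takes $O(d)$ operations. Step 3 is one linear program in at most $N^2$ variables.

## 6. Conclusion

We determined the cost of cheap bandits under a regret budget, up to constant factors and an additive $O(d\log T)$, against policies that are safe on any dilation larger than $\sqrt2$. The cost consists of the cheapest mixture that meets the budget and the inspection of the exposed nodes. We have not optimized the constants. We leave open whether the additive term can be removed and what happens at $K=\sqrt2$.

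## 7. Proof of Proposition 1

Fix a policy that is $(B,\delta)$-safe on $K\mathcal F$. On the event $R_T\le B$, the empirical distribution of its probes is feasible for $\mathrm{OPT}(f)$, so $C_T\ge\mathrm{OPT}(f)$. This proves the first bound.

For the second, let $X_i=\sum_ts_t(i)^2$. With Gaussian noise, the chain rule for relative entropy gives, for every real $h$,
$$\mathrm{KL}(\mathbb P_f\,\|\,\mathbb P_{f+he_i})=\frac{h^2}{2R^2}\,\mathbb E_fX_i. \tag{3}$$
The same identity holds for a history stopped at a stopping time, with $X_i$ summed up to that time.

Let $i$ be exposed and $g=f+h_ie_i$. Then $g^*=f^*+2\epsilon$, so the regret under $g$ is at least $2B-h_i\sum_ts_t(i)$. If this regret is at most $B$, then $h_i\sum_ts_t(i)\ge B$. By Cauchy–Schwarz, the event $E=\{h_i^2X_i\ge B^2/T\}$ then occurs. Thus $\mathbb P_g(E^c)\le\delta$.

If $\mathbb P_f(E)\ge1/2$, then $h_i^2\,\mathbb E_fX_i\ge B^2/(2T)$. Otherwise, data processing gives
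$$\mathrm{KL}(\mathbb P_f\|\mathbb P_g)\ge\mathbb P_f(E^c)\log\frac1{\mathbb P_g(E^c)}-\log2\ge\frac12\log\frac1{4\delta},$$
and (3) yields $h_i^2\,\mathbb E_fX_i\ge R^2\log\frac1{4\delta}$. By (1), $C_T\ge\frac12\sum_iX_i$. Summing over the exposed nodes completes the proof. ∎

## 8. Proof of Proposition 2

**(i)** The probabilities sum to one, since $\sum_ww(a_w-a_{w+1})=\sum_wa_w=k_i$. The expectation of $1/w$ is $a_1/k_i=1/k_i$, which bounds the cost by (1).

List $i$ first and then its neighbors by decreasing weight. The $j$-th node receives expected mass $\sum_{w\ge j}(a_w-a_{w+1})/k_i=a_j/k_i$. Hence
$$f(i)-\bar f(i)=\frac1{k_i}\sum_jW_{ij}\big(f(i)-f(j)\big)=\frac{(Lf)(i)}{k_i}.$$
By Cauchy–Schwarz, its absolute value is at most $\sqrt{D_i}\sqrt{f^\top Lf}/k_i\le r_i$.

Parts (ii) and (iii) are trivial if $d=N$, where we take all nodes as landmarks. So assume $\lambda_{d+1}>\tau$.

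**(ii)** From $(x_i-x_j)^2\le2x_i^2+2x_j^2$ we get
$$x^\top\Lambda x\le2\sum_i(D_i+\lambda)x_i^2. \tag{4}$$
For $x$ supported on the weak nodes, this is at most $\tau\|x\|_2^2$. By the Courant–Fischer theorem, the space of such vectors has dimension at most $d$.

**(iii)** Let $\Gamma=\Lambda^{-1}$ and $\rho(i,j)=\|e_i-e_j\|_\Gamma$. Choose a maximal set $U$ whose distinct points satisfy $\rho^2>4/\tau$, and let $u(i)$ be a point of $U$ nearest to $i$. By Cauchy–Schwarz and maximality, $|f(i)-f(u(i))|\le c\,\rho(i,u(i))\le\zeta$. It remains to bound $|U|$.

The matrix $\Lambda$ is positive definite, with nonpositive off-diagonal entries and positive row sums. These properties pass to Schur complements. Indeed, eliminating an index $k$ from such a matrix $M$ replaces $M_{ij}$ by $M_{ij}-M_{ik}M_{kj}/M_{kk}$, and replaces the row sum $\mu_i$ by $\mu_i-M_{ik}\mu_k/M_{kk}$. So for every node set $S$, the Schur complement $M=(\Gamma_{SS})^{-1}$ has the form
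$$M=\sum_{\{u,v\}\subseteq S}m_{uv}(e_u-e_v)(e_u-e_v)^\top+\sum_{u\in S}\mu_ue_ue_u^\top,\qquad m_{uv},\mu_u\ge0.$$
The case $|S|=2$ shows that $\Gamma_{uv}\ge0$, and hence $\rho(u,v)^2\le\Gamma_{uu}+\Gamma_{vv}$. Therefore at most one $u\in U$ has $\Gamma_{uu}\le2/\tau$.

Suppose $|U|>2d$, and choose $S\subset U$ of size $2d$ that avoids this point. Then
$$2d=\operatorname{tr}(M\Gamma_{SS})=\sum m_{uv}\,\rho(u,v)^2+\sum\mu_u\Gamma_{uu}\ge\frac2\tau\Big(2\sum m_{uv}+\sum\mu_u\Big)=\frac2\tau\operatorname{tr}M.$$
By Cauchy interlacing, at least $d$ eigenvalues of $\Gamma_{SS}$ are at most $1/\lambda_{d+1}$. So $\operatorname{tr}M\ge d\lambda_{d+1}>d\tau$, a contradiction. ∎

## 9. Analysis of CheapRefine

Put $\vartheta=\min\{1,\theta\}$ and $T_0=2dA^2\sigma^2\beta/\epsilon^2$. We have $A=36/\theta+24+4\theta\ge36/\vartheta$. The condition $B\ge B_0$ reads $\epsilon^2\ge A^3(d\sigma^2\beta/T+c^2/\tau)$, and it gives
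$$\zeta\le\vartheta\epsilon,\qquad T_0\le2T/A\le\vartheta T/18,\qquad\theta B\ge2. \tag{5}$$

The *precision* of a batch is the value of $\eta_u$ after halving. The precisions at one landmark are distinct powers of two, and $n(\eta)\le3\sigma^2\beta/\eta^2$. So for every $y>0$, the batches at one landmark satisfy
$$\sum_{\eta\ge y}n(\eta)\le\frac{4\sigma^2\beta}{y^2},\qquad\sum_{\eta\ge y}\eta\,n(\eta)\le\frac{6\sigma^2\beta}{y}. \tag{6}$$

The target of a batch at $u$ is $\bar f(u)$ for a wide batch and $f(u)$ for a node batch. Call a batch of precision $\eta$ *accurate* if the mean of its observations and the mean of its values $s_t^\top f$ are both within $\eta$ of the target. Since $s_t^\top f\in[-1,1]$, both are means of conditionally $\sigma$-sub-Gaussian variables centered at the target. Given the past, a batch is thus inaccurate with probability at most $4e^{-\beta}=\delta/T$.

For the analysis, let step 1 continue past round $T$ if necessary, for at most $T$ batches. Let $\mathcal E$ be the event that all these batches are accurate, so $\mathbb P(\mathcal E)\ge1-\delta$. On $\mathcal E$, Proposition 2 and the update rule give, initially and after each batch,
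$$z_u-\omega_u\le f(u)\le z_u,\qquad\omega_u\le2(3+\theta)\eta_u,\qquad z^*\ge f^*-\zeta. \tag{7}$$

**Lemma 1** (Exploration). *On $\mathcal E$, step 1 spends at most $4A^2\sigma^2\beta/h_u^2$ rounds at landmark $u$. It ends within $T_0$ rounds, and its regret is at most $\theta B$.*

*Proof.* Consider the values at the moment $u$ is selected, before halving. By (5), (7) and the selection rule,
$$f^*+2\epsilon\le z^*+3\epsilon\le z_u+3(z^*-z_u+\epsilon)\le z_u+3\omega_u/\theta. \tag{8}$$
Subtract $f(u)\ge z_u-\omega_u$. If $\eta=\eta_u/2$ is the precision of the new batch, we obtain
$$h_u\le(1+3/\theta)\,\omega_u\le A\eta.$$
Now (6) with $y=h_u/A$ proves the first claim.

Since $h_u\ge2\epsilon$ and $|U|\le2d$, all batches together take at most $T_0<T$ rounds. In particular there are fewer than $T$ batches, so the loop ends by its own stopping rule.

In a node batch, the regret per round is $\Delta_u\le A\eta$. In a wide batch, its average is at most $\Delta_u+r_u+\eta\le(A+3+\theta)\eta\le2A\eta$. By (6) with $y=2\epsilon/A$, the regret of step 1 is at most
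$$2d\cdot2A\cdot\frac{3A\sigma^2\beta}{\epsilon}=6\epsilon T_0\le\theta B.\qquad∎$$

**Lemma 2** (Commitment). *On $\mathcal E$, step 4 costs at most $\mathrm{OPT}(f)/T$ per round on average, and its regret is at most $(1+7\theta+2\theta^2)B$.*

*Proof.* When the loop ends, $\omega_u\le\theta(\hat\Delta_u+\epsilon)$ for every landmark. For a landmark attaining $z^*$, this and (7) give $z^*\le f^*+\theta\epsilon$. For any node $i$, with $u=u(i)$, we therefore have
$$\hat\Delta_i\le f^*+\theta\epsilon-f(u)\le\Delta_i+2\theta\epsilon,$$
$$\Delta_i\le(z^*+\zeta)-(z_u-\omega_u-\zeta)\le(1+\theta)\hat\Delta_i+3\theta\epsilon.$$
Probes are probability vectors, so both inequalities pass to mixtures of probes.

By the first, the minimizer in $\mathrm{OPT}(f)$ is feasible in step 3. Rounding does not increase the cost, which proves the cost bound. By the second, the mean gap of $p$ is at most
$$(1+\theta)(1+2\theta)\epsilon+3\theta\epsilon=(1+6\theta+2\theta^2)\epsilon.$$
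Rounding adds at most $2\le\theta B$ to the regret. ∎

The last lemma connects the expensive batches to the lower bound.

**Lemma 3** (Node batches). *On $\mathcal E$, suppose that $u$ receives a node batch. Then $h_u\le Ar_u$. Moreover, $u$ is exposed or $h_u>b/\theta$.*

*Proof.* Consider the values when $u$ is selected for its first node batch, before halving. Then $r_u>(2+\theta)\eta_u/2$, so $\eta_u\le\min\{1,2/\theta\}\,r_u$. The current interval is the initial one or comes from an accurate wide batch. In both cases,
$$z_u\le\bar f(u)+2\eta_u+r_u\le\bar f(u)+(1+4/\theta)r_u,\qquad\omega_u\le2\eta_u+2r_u\le4r_u.$$
Combining this with (8) and Proposition 2(i) gives
$$-r_u\le f(u)-\bar f(u)\le f^*+2\epsilon-\bar f(u)\le(1+16/\theta)\,r_u. \tag{9}$$
Hence $h_u\le(2+16/\theta)r_u\le Ar_u$.

Now assume $h_u\le b/\theta$, and let $g=f+h_ue_u$. Then $\|g\|_\infty\le1+1/\theta\le K$. We have $(Lf)(u)=k_u(f(u)-\bar f(u))$, $\Lambda_{uu}\le k_u$ and $\lambda|f(u)|\le\sqrt\lambda\,c\le c$. Using (9),
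$$\begin{aligned}\|g\|_\Lambda^2&=\|f\|_\Lambda^2+2h_uk_u\big(f(u)-\bar f(u)\big)+2h_u\lambda f(u)+h_u^2\Lambda_{uu}\\&\le c^2+k_u\big(f^*+2\epsilon-\bar f(u)\big)^2+2h_uc\\&\le c^2\big[1+(1+16/\theta)^2+2/\theta\big]\le K^2c^2.\end{aligned}$$
The last step uses $34\le32\sqrt2$. So $u$ is exposed. ∎

### 9.1 Proof of Theorem 2

**(i)** On $\mathcal E$, Lemmas 1 and 2 give $R_T\le(1+8\theta+2\theta^2)B\le(1+4\theta)^2B$.

**(ii)** Every probe costs at most one, so $\mathcal E^c$ contributes at most $\delta T$ to the expected cost. On $\mathcal E$, step 4 costs at most $\mathrm{OPT}(f)$ and step 1 costs at most $T_0$. This proves the bound with the second term of the minimum.

For the first term, we treat the two kinds of batch separately. Wide batches at $u$ always have precision at least $r_u/(2+\theta)\ge r_u/A$. By (6), they take at most $4A^2\sigma^2\beta k_u/c^2$ rounds on every sample path. Each such round has conditional expected cost at most $1/k_u$. So all wide batches together have expected cost at most $4A^2\sigma^2\beta\cdot2d/b^2$.

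On $\mathcal E$, Lemmas 1 and 3 bound the cost of all node batches by
$$4A^2\sigma^2\beta\,\big(H_K(f)+2d\theta^2/b^2\big).$$
Adding these contributions proves (ii).

**(iii)** Since $\delta\le1/T\le1/16$, we have $\beta\le\log(4/\delta^2)\le5\log\frac1{4\delta}$. Also, $B\ge B_0$ implies $B^2/(2T)\ge R^2\log\frac1{4\delta}$. Proposition 1 therefore gives
$$\mathrm{OPT}(f)\le2\,C_K^\star(f),\qquad\beta H_K(f)\le10\,C_K^\star(f)/R^2.$$
Substituting these into (ii) proves (iii). ∎

### 9.2 Proof of Corollary 1

Here $A=64$ and $\beta=\log(4T^2)\le3\ell$.

**(a)** Let $k=\min_ik_i$. By (4), $\tau<\lambda_N\le2\nu k$, so $T/k\le2\nu d\ell$. Since $\epsilon^2\ge\nu A^3c^2/\tau$, every node has $r_i^2\le2\nu c^2/\tau\le2\epsilon^2/A^3$. Thus $Ar_i<\epsilon<h_i$, and Lemma 3 excludes node batches on $\mathcal E$.

The wide probe at a best node has mean gap at most $\epsilon$, so $\mathrm{OPT}(f)\le T/k$. Let $T'$ be the number of rounds spent in wide batches up to round $T$. Their expected cost is at most $\mathbb E T'/k$. The other rounds cost at most $(T-T')/k$ on $\mathcal E$, by Lemma 2, and at most $T$ on $\mathcal E^c$. The expected total is at most $T/k+1$.

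**(b)** A best node $i^*$ that is not weak has $k_{i^*}>\tau/2$, and hence $r_{i^*}\le\epsilon$. Its wide probe shows that $\mathrm{OPT}(f)\le2T/\tau=2d\ell$.

If $i$ is exposed, the triangle inequality gives $h_i\sqrt{D_i+\lambda}\le(K+1)c\le Ac$. Then $D_i+\lambda\le A^2c^2/(4\epsilon^2)\le\tau/(4A)$, so $i$ is weak. Now apply Theorem 2(ii) and Proposition 2(ii).

**(c)** The probe $s$ is feasible, so $\mathrm{OPT}(f)\le T/w$. Since $B^2\ge wB_0^2$, we have $T_0\le2T/(Aw)=T/(32w)$. Theorem 2(ii) gives the claim. ∎

## 10. Proof of Proposition 3

**Construction.** Since $K^2<2$, we can choose $0<\alpha<\alpha'<1$ with $\alpha^2+\alpha'^2>K^2$. Then choose $0<\xi<\alpha'/3$ so small that
$$3\xi+\sqrt{K^2-(\alpha'-3\xi)^2}<\alpha-2\xi. \tag{10}$$
Constants below may depend on $K$ and $\theta$. Set $T=m^{10}$, $B=m^7$ and $\lambda=T^{-2}$.

The graph contains three disjoint cliques $Z_1,Z_2,Z_3$ of $T$ nodes each. One further node $u$ is joined to $m^2$ nodes of $Z_2$. Each node of a further set $Y$ of $m$ nodes is joined to $m$ nodes of $Z_3$.

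The vectors that are supported on the cliques and sum to zero on each clique form a space of codimension $m+4$. On this space $x^\top Lx\ge T\|x\|_2^2$, so $\lambda_{m+5}\ge T$ and $d\le m+4$. Hence $d\log(1/\delta)=O(m\log m)$ and $B_0=O(m^{5.5}\sqrt{\log m})=o(B)$.

Let $f_0$ equal $\alpha/m$ on $Z_1$, zero on $Z_2\cup\{u\}$, and $-1/2$ on $Z_3\cup Y$. Define
$$g=f_0+\frac{\alpha'}m\,e_u,\qquad f_v=f_0-\frac{\alpha'}{\sqrt m}\,e_v\quad(v\in Y).$$
Each of these functions has squared $\Lambda$-norm at most $\alpha'^2+\lambda N$, so all lie in $\mathcal F$ for large $m$.

**A cheap policy for each $f_v$.** Every clique has a node with no outside neighbor. So its average is a probe, of cost at most $1/T$.

The policy estimates the three clique averages to within $\xi/m$ and the reward at $v$ to within $\xi/\sqrt m$, with total failure probability at most $\delta/2$. This takes $O(m^2\log m)$ clique probes and $O(m\log m)$ node probes. It then tests whether all four estimates are within these tolerances of their values under $f_v$. If so, it plays the average of $Z_1$ until the end. If not, it runs CheapRefine with budget $B_0$ and confidence $\delta/2$ on the observations divided by $K$.

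Under $f_v$, the test passes with probability at least $1-\delta/2$, so the expected cost is $O(m\log m)$.

To check safety, let the true reward be $\phi\in K\mathcal F$. The test itself has regret $O(m^2\log m)$. If it fails, Theorem 2(i) applied to $\phi/K$ bounds the later regret by $O(B_0)$, except with probability $\delta/2$.

Suppose instead that the estimates are accurate and the test passes. The edges of a clique contribute to $\phi^\top L\phi$ exactly $T$ times the sum of squared deviations from its average. So each value in a clique is within $K/\sqrt T\le\xi/m$ of that average, and therefore within $3\xi/m$ of $f_0$. Also $\phi(v)\le-1/2-(\alpha'-2\xi)/\sqrt m$.

For $m\ge9$, the $m$ edges at $v$ thus contribute at least $(\alpha'-3\xi)^2$ to $\phi^\top L\phi$. The $m^2$ edges at $u$ contribute at most $K^2-(\alpha'-3\xi)^2$, which gives
$$\phi(u)\le\frac{3\xi+\sqrt{K^2-(\alpha'-3\xi)^2}}m.$$
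The average on $Z_1$ is at least $(\alpha-2\xi)/m$. By (10), it exceeds all values on $Z_2\cup\{u\}$. The values on $Z_3\cup Y$ are at most $-1/2+3\xi/m+K/\sqrt m<0$. So the maximum lies in $Z_1$, and the later regret is at most $K\sqrt T$.

For large $m$ the policy is therefore $(B,\delta)$-safe on $K\mathcal F$. Hence $C_K^\star(f_v)=O(m\log m)$ for every $v\in Y$.

**No policy is cheap for all $f_v$.** Fix a policy that is $(mB,\delta)$-safe on $\mathcal F$. Under $g$, every probe other than $e_u$ has gap at least $(\alpha'-\alpha)/(2m)$. Regret at most $m^8$ then forces $T-O(m^9)$ plays of $e_u$. So the event $E=\{C_T>m^2/100\}$ has $\mathbb P_g(E)\ge1-\delta$.

Stop the history when the cumulative cost first exceeds $m^2/100$, or at round $T$ if it never does. The stopped history determines $E$. By (1), it satisfies
$$\sum_t\|s_t\|_2^2\le2(m^2/100+1)\le m^2/25.$$
In particular, the stopped sum $X_u$ is at most $m^2/25$, and some $v\in Y$ has $\mathbb E_{f_0}X_v\le m/25$. By (3), the stopped laws satisfy
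$$\mathrm{KL}(\mathbb P_{f_0}\|\mathbb P_g)\le\frac1{50},\qquad\mathrm{KL}(\mathbb P_{f_0}\|\mathbb P_{f_v})\le\frac1{50}.$$
By Pinsker's inequality, both total variation distances are at most $1/10$. Hence $\mathbb P_{f_v}(E)\ge4/5-\delta\ge1/2$, and $\mathbb E_{f_v}C_T\ge m^2/200$. ∎
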